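# The Sensitivity of Bootstrap Percentiles: Sharp Bounds and Optimal Private Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that replacing one record changes a statistic by at most $\Delta$. How far can it move an endpoint of the statistic's bootstrap percentile interval? For $n$ records and $B$ resamples, we determine the worst case up to an additive $4\Delta$. It is asymptotic to $\Delta\log N/(2\log\log N)$, where $N=\min(n,B)$. We then show that a small perturbation removes this growth. If each bootstrap estimate receives Laplace noise of scale $b$, every quantile has sensitivity at most $b(e^{\Delta/b}-1)$, which tends to $\Delta$ as $b$ increases. This constant is exact, and no other noise attains it with mean absolute value below $b-\Delta$. We characterize the noise distributions that keep the sensitivity bounded, and the Gaussian is not among them. As a result, the percentile interval can be released under exact Gaussian or pure differential privacy, with noise that does not depend on $B$. Finally, we prove that the minimax error of releasing a bootstrap percentile under $\mu$-Gaussian differential privacy is of order $\Delta\log n/\log(1+\mu\log n)$, and that our algorithm attains it.

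## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a published analysis can reveal about one individual. Its basic tool is to bound the *sensitivity* of a statistic, the largest change caused by replacing one record, and to add noise of that order. Sensitivity bounds are known for many point estimators, including bounded means and regularized empirical risk minimizers.

A confidence interval (CI) for such an estimator is commonly read from the percentiles of the bootstrap distribution (Efron, 1979). The DP bootstrap of Wang, Cheng, and Awan (2022) reaches these percentiles indirectly. It releases $B$ bootstrap estimates, each with Gaussian noise of standard deviation $\sqrt{(2-2/e)B}\,\Delta/\mu$, which gives $\mu$-Gaussian DP ($\mu$-GDP) as $B\to\infty$. It then removes the noise by deconvolution and reports two quantiles.

Those two quantiles are themselves functions of the dataset, so one can ask for their sensitivity. The answer is not evident. A record appears once in a resample on average, but it can appear $n$ times, and a rare event can move a quantile a long way. To our knowledge, this sensitivity has not been determined.

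**Our contributions.** We first find the worst-case sensitivity of a bootstrap percentile up to an additive constant (Theorem 4). It is unbounded, so adding noise to the percentile necessarily costs a growing multiple of the noise needed for the point estimate.

Our main result is that this loss disappears when the bootstrap estimates are *jittered* with a little Laplace noise before the quantile is taken (Theorem 6). We obtain the exact sensitivity for every sample size, with or without replacement. Bounded sensitivity extends to non-additive pure DP mechanisms (Theorem 8). Conversely, only noise within a bounded distance of pure DP noise can work, and Laplace noise is optimal up to an additive $\Delta$ (Theorem 9).

The resulting algorithm has an exact privacy guarantee for every $n$ and $B$, and it needs neither composition over resamples nor deconvolution. We bound its distance from the non-private interval for every statistic and dataset (Theorem 12). It is minimax rate-optimal for all $1/n\le\mu\le1$ (Theorem 13).

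**Related work.** The closest work is that of Pandey et al. (2026), who add noise only to the final quantile of $m$-out-of-$n$ resamples. They multiply the sensitivity of the statistic by a cap $\kappa_\star$ on the multiplicity of any record in any resample. Here $\kappa_\star=O(\log(Bn))$ with replacement and $\kappa_\star=1$ without. For Efron's bootstrap, we show that a growing factor is unavoidable in this design. With jitter, we replace $\kappa_\star$ by a factor arbitrarily close to $m/n$. They also treat smooth sensitivity, which we do not.

Brawner and Honaker (2018), Wang et al. (2022), Dette and Graw (2025), and Shoham et al. (2025) privatize each resample and compose the guarantees. Chadha et al. (2024) aggregate bootstraps of disjoint blocks, and Sohn and Ročková (2026) privately train a bootstrap sampler. Brown et al. (2026) compare subsampling quantiles of neighboring datasets at different levels, whereas we keep the level fixed. In robust statistics, Singh (1998) studied the breakdown point of bootstrap quantiles, and Christmann et al. (2011) studied qualitative robustness of the bootstrap.

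Several of our tools have precedents. Calibrating noise to a coupling is the idea behind the Wasserstein mechanism (Song et al., 2017) and coupled global sensitivity (Blocki et al., 2022). Tětek (2022) showed that Laplace noise hides a subexponential error, in the sense of bounded density ratios. Density ratios accumulate over $B$ draws, while the displacement that we bound does not. Our mixture decompositions of a resample follow Balle et al. (2018) and Wang et al. (2022).

**Organization.** Section 2 collects definitions. Section 3 analyzes the sensitivity of bootstrap quantiles. Section 4 gives the private interval and proves its optimality, and Section 5 concludes. All proofs are in the appendices.

## 2 Background in differential privacy

For datasets $D,D'\in\mathcal X^n$, write $D\simeq D'$ if they differ in one entry. Throughout, $n\ge2$. The sensitivity of $g:\mathcal X^n\to\mathbb R$ is $\Delta(g)=\sup_{D\simeq D'}|g(D)-g(D')|$. The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, and $\Phi$ is the standard normal distribution function (CDF).

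**Definition 1** (Dwork et al., 2006; Dong et al., 2022). A mechanism $\mathcal M$ is *$\varepsilon$-DP*, or pure DP, if $\mathbb P(\mathcal M(D)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in A)$ for all events $A$ and all $D\simeq D'$. It is *$\mu$-GDP* if, for all $D\simeq D'$, every test of $\mathcal M(D)$ against $\mathcal M(D')$ with type I error $x$ has type II error at least $G_\mu(x)=\Phi(\Phi^{-1}(1-x)-\mu)$.

**Proposition 2** (Dwork et al., 2006; Dong et al., 2022).

1. Adding $\mathcal N(0,(s/\mu)^2I)$ to a vector with $\ell_2$-sensitivity $s$ is $\mu$-GDP. Adding independent $\mathrm{Lap}(s/\varepsilon)$ noise to each coordinate of a vector with $\ell_1$-sensitivity $s$ is $\varepsilon$-DP.
2. For datasets differing in $r$ entries, $\varepsilon$-DP and $\mu$-GDP imply the same guarantees with parameters $r\varepsilon$ and $r\mu$. In the second case, the outputs are within total variation distance $2\Phi(r\mu/2)-1$.

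For a real random variable $Y$, let $q_u(Y)=\inf\{t:\mathbb P(Y\le t)\ge u\}$. We write $Y\preceq Y'$ if $\mathbb P(Y>t)\le\mathbb P(Y'>t)$ for all $t$, or equivalently if $q_u(Y)\le q_u(Y')$ for all $u$. This order is preserved by mixing both sides with the same weights.

**Definition 3.** The *quantile sensitivity* of a real-valued mechanism $\mathcal M$ is
$$\Delta_q(\mathcal M)=\sup_{D\simeq D'}\ \sup_{0<u<1}\,|q_u(\mathcal M(D))-q_u(\mathcal M(D'))|.$$

Thus $\Delta_q(\mathcal M)\le c$ if and only if $\mathcal M(D')\preceq\mathcal M(D)+c$ for all $D\simeq D'$. It is the largest $\infty$-Wasserstein distance between neighboring output distributions.

## 3 Sensitivity analysis of bootstrap quantiles

Let $D^*$ consist of $n$ draws with replacement from $D$. The bootstrap percentile $\hat q_{\alpha,B}(D)$ is the $\lceil\alpha B\rceil$th smallest of $B$ independent copies of $g(D^*)$. Its ideal version is $\hat q_{\alpha,\infty}(D)=q_\alpha(g(D^*))$. The proofs for this section are in Appendix A.

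### 3.1 Efron's percentile

Define
$$k_N=\min\{k:\ k!\ge\sqrt N\}=(1+o(1))\frac{\log N}{2\log\log N}.$$

**Theorem 4.** Fix $\alpha\in(0,1)$ and let $N=\min(n,B)\to\infty$, where $B=\infty$ is allowed.

1. If $\Delta(g)\le\Delta$ and $D\simeq D'$, the two percentiles can be coupled so that
$$|\hat q_{\alpha,B}(D)-\hat q_{\alpha,B}(D')|\le(k_N+1)\Delta$$
with probability $1-o(1)$, uniformly in $g$, $D$, and $D'$.
2. There are a statistic with $\Delta(g)=\Delta$ and datasets $D\simeq D'$ such that, with probability $1-o(1)$,
$$\hat q_{\alpha,B}(D)=0\quad\text{and}\quad\hat q_{\alpha,B}(D')\ge(k_N-3)\Delta.$$

In particular, for large $n$, the worst-case sensitivity of the ideal percentile lies between $(k_n-3)\Delta$ and $(k_n+1)\Delta$.

The statistic in part 2 is the larger of two sample means. Its bootstrap distribution has an atom whose mass barely exceeds $\alpha$. The new record spreads this atom according to its multiplicity in the resample, and the percentile follows the tail of that multiplicity down to probability about $N^{-1/2}$.

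**Corollary 5.** Fix $\alpha$ and $\mu$. If $\hat q_{\alpha,B}(D)+\mathcal N(0,\sigma^2)$ is $\mu$-GDP for every $g$ with $\Delta(g)\le\Delta$, then $\sigma\ge(1-o(1))k_N\Delta/\mu$. For finite $B$, this remains true if the resampling indices are conditioned on any event of probability at least $1/2$, such as a cap on multiplicities.

### 3.2 Percentiles of jittered bootstrap estimates

We now add independent noise $\xi$ to each bootstrap estimate. The noisy estimates will not be published, so the scale of $\xi$ need not depend on $B$ or on the privacy budget.

**Theorem 6.** Let $g:\mathcal X^m\to\mathbb R$ have sensitivity at most $\Delta$. Let $\xi$ have a positive density whose logarithm is $(1/b)$-Lipschitz. Let $\mathcal M(D)=g(D_m^*)+\xi$, where $D_m^*$ consists of $m$ draws from $D\in\mathcal X^n$. Then
$$
\Delta_q(\mathcal M)\le
\begin{cases}
mb\log\big(1+\frac1n(e^{\Delta/b}-1)\big)&\text{with replacement},\\[3pt]
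b\log\big(1+\frac mn(e^{\Delta/b}-1)\big)&\text{without replacement},\ m<n.
\end{cases}
$$
For $\xi\sim\mathrm{Lap}(b)$, both bounds are attained for every $m$, $n$, and $b$.

Both bounds are at most $\frac mn\Gamma_b$, where
$$\Gamma_b:=b(e^{\Delta/b}-1).$$
For example, $\Gamma_\Delta<1.72\Delta$ and $\Gamma_{4\Delta}<1.14\Delta$. Since $(k+1)!\ge2^k$, the exponential series gives
$$\Gamma_b\le\Delta\Big(1+\frac{\Delta}{2b-\Delta}\Big)\qquad\text{for }b>\Delta/2.\tag{1}$$

Intuitively, a random shift multiplies an exponential tail by a constant, just as a deterministic shift does. After jittering, the random multiplicity of a record therefore acts like a fixed multiplicity close to its mean.

**Remark 7.** Theorem 6 also holds when $g$ is a randomized statistic with $\Delta_q(g)\le\Delta$. To see this, represent $g(D)$ as $q_U(g(D))$ with $U$ uniform, and condition on $U$. The theorem can therefore be applied at each layer of a nested bootstrap.

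### 3.3 Which noise stabilizes the bootstrap?

The condition on $\xi$ in Theorem 6 makes $g+\xi$ a pure DP mechanism. For bounded sensitivity, it is this property that matters, and the noise need not be additive.

**Theorem 8.** Let $\mathcal M$ be a real-valued $\varepsilon$-DP mechanism with $\Delta_q(\mathcal M)\le\Delta$. Then $D\mapsto\mathcal M(D^*)$ has quantile sensitivity at most
$$\big\lceil\exp(2\varepsilon+e^\varepsilon-1)\big\rceil\,\Delta.$$
For every $0<\varepsilon\le1/5$, this equals $2\Delta$ and cannot be improved.

One example is a coordinate of objective perturbation with a strongly convex regularizer (Chaudhuri et al., 2011). Its quantile sensitivity is bounded by using the same perturbation on both datasets.

For the converse, normalize $\Delta=1$. For any noise $\xi$, define
$$S(\alpha,\xi)=\sup\big|q_\alpha(g(D^*)+\xi)-q_\alpha(g(D'^*)+\xi)\big|,$$
where the supremum is over $n$, $\mathcal X$, statistics with $\Delta(g)\le1$, and $D\simeq D'$. The level $\alpha$ is fixed, so the following lower bounds apply even to the bootstrap median.

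**Theorem 9.** Let $\alpha\in(0,1)$.

1. If $\mathbb Ee^{\lambda\xi}<\infty$ for some $\lambda>0$, then $S(\alpha,\xi)\ge(e^\lambda-1)/\lambda$. Consequently,
$$S(\alpha,\mathrm{Lap}(b))=b(e^{1/b}-1),\qquad S(\alpha,\mathcal N(0,\sigma^2))=\infty\quad\text{for every }\sigma.$$
2. If $\mathbb E|\xi|<\infty$, then $S(\alpha,\xi)\ge1+1/(2\mathbb E|\xi|+1)$.
3. $S(\alpha,\xi)<\infty$ if and only if there are $h,C>0$ such that the masses $w_j=\mathbb P(jh<\xi\le(j+1)h)$ satisfy $w_j/C\le w_{j+1}\le Cw_j$ for all $j\in\mathbb Z$.

By part 2 and (1), any noise that stabilizes the bootstrap as well as $\mathrm{Lap}(b)$ has $\mathbb E|\xi|\ge b-1$. Laplace noise itself has $\mathbb E|\xi|=b$. The condition in part 3 says that $\xi$ becomes a pure DP noise once it is spread uniformly within the cells of a grid.

## 4 Statistical inference with the jittered bootstrap

The proofs for this section are in Appendix B.

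### 4.1 Algorithm and privacy guarantee

**Algorithm 1** (`Jittered_bootstrap_percentiles`)

1. **Input** dataset $D$, statistic $g$ with $\Delta(g)\le\Delta$, levels $\alpha_1,\dots,\alpha_d$, privacy parameter $\mu$, number of resamples $B$, and scale $b$.
2. For $j=1,\dots,B$, independently draw a bootstrap sample $D_j$ and $\xi_j\sim\mathrm{Lap}(b)$. Set $Y_j=g(D_j)+\xi_j$.
3. Sort these values as $Y_{(1)}\le\dots\le Y_{(B)}$, and set $\sigma=\sqrt d\,\Gamma_b/\mu$.
4. **Return** $\tilde q_{\alpha_i}=Y_{(\lceil\alpha_iB\rceil)}+\sigma Z_i$ for $i=1,\dots,d$, where the $Z_i$ are independent standard normal variables.

A one-sided bound uses $d=1$, and a percentile interval uses $d=2$. The resamples and the jitter must be kept secret.

**Proposition 10.** Algorithm 1 is $\mu$-GDP for all $n$, $B$, and $b$. With $\mathrm{Lap}(d\Gamma_b/\varepsilon)$ noise in step 4, it is $\varepsilon$-DP. Both claims remain true if the order statistics are replaced by any $d$ functions of $(Y_1,\dots,Y_B)$ that are 1-Lipschitz in the maximum norm.

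The last claim covers the bootstrap standard error, computed with divisor $B$.

**Remark 11** (Confidence regions). Let $g_k:\mathcal X^k\to V$ take values in a normed space and have sensitivity at most $\ell/k$. The radius of a confidence ball is a rescaled quantile of $\|g_m(D_m^*)-g_n(D)\|$. Jitter this quantity with $b=\ell/m$. With the center $g_n(D)$ held fixed, Theorem 6 bounds the quantile sensitivity by $(e-1)\ell/n$. Moving the center adds at most $\ell/n$. By the proof of Proposition 10, the quantile can then be released with Gaussian noise of standard deviation $e\ell/(n\mu)$.

Pandey et al. (2026) use noise of order $\kappa_\star\ell/(m\mu)$ for this quantile, which is larger by a factor of order $\kappa_\star n/m$. Our additional cost is the jitter, which does not grow as $\mu$ decreases.

### 4.2 Accuracy and optimality

**Theorem 12.** Let $\tilde q_\alpha$ be an output of Algorithm 1. For every statistic with $\Delta(g)\le\Delta$ and every dataset,
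$$
\Big(\mathbb E\big[\tilde q_\alpha-\hat q_{\alpha,\infty}(D)\big]^2\Big)^{1/2}
\le\sigma+2\Delta+b\Big(\frac{\log n}2+C_\alpha\Big)+C_\alpha\Delta\sqrt{\frac nB},
$$
where $C_\alpha$ depends only on $\alpha$.

The bound improves as $B$ increases, so computation is the only constraint on $B$. Suppose that $b=\Delta=O(1/n)$, $\mu\sqrt n\to\infty$, and $B\to\infty$. Then the endpoints of the private interval are within $o_P(n^{-1/2})$ of Efron's, whatever the data distribution. The two intervals therefore have the same limiting coverage whenever Efron's endpoints, centered at the parameter and multiplied by $\sqrt n$, have continuous limit laws.

The logarithm in Theorem 12 is added to $1/\mu$, whereas in Corollary 5 it multiplies $1/\mu$. With a suitable $b$, no mechanism does better. Define the minimax error
$$
\mathcal R(n,\mu)=\sup_{\mathcal X,\ \Delta(g)\le\Delta}\ \ \inf_{\mathcal M\ \mu\text{-GDP}}\ \ \sup_D\Big(\mathbb E\big[\mathcal M(D)-\hat q_{\alpha,\infty}(D)\big]^2\Big)^{1/2}.
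$$

**Theorem 13.** Fix $\alpha\in(0,1)$. For all sufficiently large $n$ and all $1/n\le\mu\le1$,
$$\mathcal R(n,\mu)\asymp\frac{\Delta\log n}{\log(1+\mu\log n)},$$
with constants depending only on $\alpha$. Algorithm 1 attains this rate with $d=1$, $B\ge n$, and $b=\Delta/\log(1+\sqrt{\mu\log n})$. If $\mu\log n\to0$, its root mean squared error is $(1+o(1))\Delta/\mu$.

In the last regime, a bootstrap confidence bound is released with the same first-order error as the Gaussian mechanism incurs for $g(D)$ alone.

## 5 Conclusion

A bootstrap percentile can be more sensitive than its statistic by a factor asymptotic to $\log n/(2\log\log n)$. Laplace jitter brings this factor arbitrarily close to one, while Gaussian jitter of any fixed scale leaves it unbounded. This yields an exactly private and rate-optimal version of the percentile interval.

Our results require a global sensitivity bound, and our interval inherits any coverage error of the non-private bootstrap. We have not evaluated it empirically. Two natural next questions are whether jitter can be combined with smooth sensitivity, and what the exact constant in Theorem 6 is for vector-valued estimates.

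## Appendix A. Proofs for Section 3

By scaling, we take $\Delta=1$ in both appendices. We write $\operatorname{logit}u=\log(u/(1-u))$.

### A.1 Proofs for Section 3.1

The first lemma shows that a bootstrap distribution cannot be too thin. It is a vertex-isoperimetric inequality of a known kind (see Talagrand, 1993; Bobkov and Götze, 1999). We give a short proof by the semigroup method of Ledoux (1994).

**Lemma 14.** Let $\Delta(g)\le1$, let $F$ be the CDF of $Y=g(D^*)$, and let $a=2/(\pi\sqrt n)$. For all $t$,
$$F(t+1)\ge F(t)+aF(t)(1-F(t)).\tag{2}$$
Consequently, for $0<u<v<1$,
$$q_v(Y)-q_u(Y)\le\big\lceil2\sqrt n\,(\operatorname{logit}v-\operatorname{logit}u)\big\rceil.\tag{3}$$

*Proof.* Let $X$, uniform on $\{1,\dots,n\}^n$, be the vector of resampled indices, and let $f(X)=\mathbf 1\{Y\le t\}$. Let $E_i$ denote averaging over coordinate $i$. For $\rho\in[0,1]$, put
$$T_\rho=\prod_j\big(\rho I+(1-\rho)E_j\big),\qquad h_i=\prod_{j\ne i}\big(\rho I+(1-\rho)E_j\big)f.$$
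Differentiating $\mathbb E[fT_\rho f]$ in $\rho$ gives
$$\operatorname{Var}f=\int_0^1\sum_i\mathbb E\big[f\,(I-E_i)h_i\big]\,d\rho.$$

Let $x^{i\to y}$ be $x$ with coordinate $i$ replaced by $y$, and set $d_i(x,y)=h_i(x^{i\to y})-h_i(x)$. For an independent uniform $y$, the pair $(X,X^{i\to y})$ is exchangeable. Hence
$$
\begin{aligned}
\mathbb E\big[f\,(I-E_i)h_i\big]
&=\tfrac12\mathbb E\big[(f(X^{i\to y})-f(X))\,d_i(X,y)\big]\\
&=\mathbb E\big[\mathbf 1\{f(X)=0,\ f(X^{i\to y})=1\}\,d_i(X,y)\big]\\
&\le\mathbb E\big[\mathbf 1\{t<Y\le t+1\}\,|d_i(X,y)|\big],
\end{aligned}
$$
where the last step uses $\Delta(g)\le1$.

Now fix $x$. Form $\tilde X$ by independently keeping each coordinate of $x$ with probability $\rho$ and redrawing it otherwise. Then $h_i(x^{i\to y})=\mathbb E[f(\tilde X)\mid\tilde X_i=y]$. A variance is half the mean squared difference of two independent copies, so
$$\rho(1-\rho)\sum_i\mathbb E_y\,d_i(x,y)^2\le\sum_i\operatorname{Var}\mathbb E[f(\tilde X)\mid\tilde X_i]\le\operatorname{Var}f(\tilde X)\le\frac14.$$
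The middle inequality holds because the coordinates of $\tilde X$ are independent. By Cauchy–Schwarz, $\sum_i\mathbb E_y|d_i(x,y)|\le\sqrt n/(2\sqrt{\rho(1-\rho)})$. Integrating in $\rho$ gives $\operatorname{Var}f\le\frac\pi2\sqrt n\,(F(t+1)-F(t))$, which is (2).

If $0<F(t)<1$, then (2) implies
$$\operatorname{logit}F(t+1)-\operatorname{logit}F(t)\ge\log\Big(1+\frac a{1-aF(t)}\Big)\ge\log(1+a)\ge\frac1{2\sqrt n}.$$
Iterating from $t=q_u(Y)$ proves (3). ∎

The lower bounds use the following construction. Let $\mathcal X=\{0,1,2\}$, and let $N_1$ and $N_2$ count the ones and twos in a dataset. For an integer $s$, put
$$g=(N_1-s)_++N_2.\tag{4}$$
Each of the replacements $0\to1$, $0\to2$, and $1\to2$ changes $g$ by 0 or 1, so $\Delta(g)=1$. Let $D$ contain $\lfloor n/2\rfloor$ ones and otherwise zeros. Obtain $D'$ by changing $r\le n/2$ zeros to twos.

Under both datasets, the bootstrap count $N_1$ is $\mathrm{Bin}(n,\lfloor n/2\rfloor/n)$. For large $n$, its atoms have mass at most $n^{-1/2}$. By choosing $s$, we can therefore place $\gamma:=\mathbb P(N_1\le s)$ in any closed subinterval of $(0,1)$ of length $n^{-1/2}$.

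**Lemma 15.** Let $F$ and $F'$ be the bootstrap CDFs of (4) under $D$ and $D'$. For large $n$ and every integer $k\ge1$,
$$F(0)=\gamma,\qquad F'(k-1)\le\gamma+\frac k{\sqrt n}-\gamma\,\mathbb P(N_2\ge k),$$
where $N_2\sim\mathrm{Bin}(n,r/n)$.

*Proof.* The identity is immediate. Under $D'$, the event $g\le k-1$ requires both $N_1<s+k$ and $N_2<k$. The conditional law of $N_1$ given $N_2$ decreases stochastically in $N_2$, so these two events are negatively correlated. Thus $F'(k-1)\le(\gamma+k/\sqrt n)(1-\mathbb P(N_2\ge k))$. ∎

**Proof of Theorem 4.** *Part 1.* Compute $Y=g(D^*)$ and $Y'=g(D'^*)$ from the same indices. Then $|Y-Y'|\le K$, where $K\sim\mathrm{Bin}(n,1/n)$ is the multiplicity of the changed record. A union bound gives
$$\delta:=\mathbb P(K>k_N)\le\frac1{(k_N+1)!}\le\frac1{k_N\sqrt N}.$$
Put $j=\lceil\alpha B\rceil$. The percentile $\hat q_{\alpha,B}(D)$ has the law of $q_U(Y)$, where $U\sim\mathrm{Beta}(j,B+1-j)$. For $B=\infty$, take $U=\alpha$.

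Suppose first that $B\ge n$, and use the same $U$ for both datasets. With probability $1-o(1)$, we have $U\in[\alpha/2,(1+\alpha)/2]$. Since $\delta\sqrt n\to0$, on this event and for large $n$, (3) gives
$$q_U(Y')\le q_{U+\delta}(Y)+k_N\le q_U(Y)+k_N+1.$$
The same holds with $Y$ and $Y'$ exchanged.

Now suppose that $B<n$. Let $Y''=Y'$ if $K\le k_N$, and let $Y''=Y$ otherwise. Since $|Y''-Y|\le k_N$ always, the $j$th order statistics of $B$ copies of $Y''$ and of $Y$ can be coupled within $k_N$. It remains to show that those of $Y''$ and $Y'$ are within total variation distance $o(1)$.

The laws of $Y''$ and $Y'$ have finite support and are within total variation distance $\delta$. Spread their atoms uniformly over short disjoint intervals, obtaining densities $f_0$ and $f_1$. The original order statistics can be recovered by rounding. Let $f_\tau=(1-\tau)f_0+\tau f_1$, with CDF $F_\tau$, and let $\beta$ be the density of $U$. The order statistic under $f_\tau$ has density $f_\tau\,\beta(F_\tau)$, and
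$$\int\big|\partial_\tau\big(f_\tau\,\beta(F_\tau)\big)\big|\le2\delta\|\beta\|_\infty+\delta\int_0^1|\beta'|\le4\delta\|\beta\|_\infty,$$
because $\beta$ is unimodal. Stirling's formula gives $\|\beta\|_\infty=O(\sqrt B)$. The bound is therefore $O(1/k_N)$, and integrating over $\tau$ finishes part 1.

*Part 2.* Use (4) with $r=1$, and choose $s$ so that $k_N\le\sqrt N(\gamma-\alpha)\le k_N+1$. Let $k=k_N-3$. Since $k^2=o(n)$ and $(k_N-1)!<\sqrt N$, for large $N$ we have
$$\mathbb P(N_2\ge k)\ge\frac{1-o(1)}{e\,k!}\ge\frac{k_N^2}{3\sqrt N}.$$
Lemma 15 now gives, for large $N$,
$$F(0)\ge\alpha+\frac{k_N}{\sqrt N},\qquad F'(k-1)\le\alpha+\frac{2k_N-\alpha k_N^2/3}{\sqrt N}\le\alpha-\frac{k_N}{\sqrt N}.$$
The statistic takes nonnegative integer values, so this proves the claim for $B=\infty$. For finite $B$, Hoeffding's inequality shows that each of the two empirical CDF values lies on the same side of $\alpha$ as its mean, except with probability at most $e^{-2k_N^2}$. ∎

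**Proof of Corollary 5.** Use the pair from part 2, and let $z=(k_N-3)/(2\sigma)$. The output is at most $(k_N-3)/2$ with probability at least $\Phi(z)-o(1)$ under $D$, and with probability at most $\Phi(-z)+o(1)$ under $D'$. Proposition 2 then gives $z\le\mu/2+o(1)$. Conditioning on an event of probability at least $1/2$ at most doubles the $o(1)$ terms. ∎

### A.2 Proofs for Section 3.2

We first treat a single draw. The following lemma is a counterpart, for the stochastic order, of the amplification formula $\varepsilon\mapsto\log(1+p(e^\varepsilon-1))$ (see Balle et al., 2018).

**Lemma 16.** Let $\xi$ be as in Theorem 6, and let $v_0,v,v'$ be real numbers with pairwise distances at most 1. Let $(V,V')$ be independent of $\xi$, equal to $(v,v')$ with probability $p$ and to $(v_0,v_0)$ otherwise. Then
$$V'+\xi\preceq V+\xi+c,\qquad c=b\log\big(1+p(e^{1/b}-1)\big).$$

*Proof.* Translate so that $v_0=0$. The three numbers lie in $[a,a+1]$ for some $a\in[-1,0]$. By monotonicity, it suffices to treat $v=a$ and $v'=a+1$. Note that $0\le c\le1$.

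Fix $t$, and let $\nu$ be the law of $t-\xi$, with density $\varphi$. Since $\mathbb P(\xi+x>t)=\nu(-\infty,x)$, we must show that
$$p\,\nu[a+c,\,a+1]\le(1-p)\,\nu[0,c].\tag{5}$$
The two intervals share a point $x_0$, because $a+c\le c$ and $a+1\ge0$. Their lengths are $1-c$ and $c$. As $\log\varphi$ is $(1/b)$-Lipschitz,
$$
\nu[a+c,\,a+1]\le\varphi(x_0)\int_0^{1-c}e^{x/b}\,dx,\qquad
\nu[0,c]\ge\varphi(x_0)\int_0^{c}e^{-x/b}\,dx.
$$
Hence (5) follows from $p(e^{(1-c)/b}-1)=(1-p)(1-e^{-c/b})$, which is a rearrangement of the definition of $c$. ∎

**Proof of Theorem 6.** Let $D$ and $D'$ differ in a record with values $x$ and $x'$.

*With replacement.* Let $H_i$ be the value of $g+\xi$ when the first $i$ entries are drawn from $D'$ and the others from $D$. Then $H_{i-1}$ and $H_i$ differ only in the law of entry $i$. Generate this entry by drawing one of the $n-1$ shared records, say $z$, and overwriting it with probability $1/n$ by $x$ or $x'$, respectively.

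Condition on $z$ and on all other entries. The three values of $g$ obtained by placing $z$, $x$, or $x'$ in position $i$ have pairwise distances at most 1. Lemma 16 with $p=1/n$, averaged over the conditioning, gives $H_i\preceq H_{i-1}+c$. Therefore $H_m\preceq H_0+mc$.

*Without replacement.* Draw an ordered sample of size $m$ from the shared records. With probability $m/n$, overwrite one uniformly chosen position by $x$ or $x'$. This produces the correct laws. Condition on the sample and the position, and apply Lemma 16 with $p=m/n$.

*Sharpness.* Let $g$ count ones, let $D$ consist of zeros, and let $D'$ contain a single one, with multiplicity $K$ in the resample. For $t\ge m$,
$$\mathbb P(K+\xi>t)=\tfrac12e^{-t/b}\,\mathbb Ee^{K/b}.$$
All sufficiently high quantiles of $K+\xi$ and $\xi$ thus differ by exactly $b\log\mathbb Ee^{K/b}$. This is the stated bound for both $K\sim\mathrm{Bin}(m,1/n)$ and $K\sim\mathrm{Bernoulli}(m/n)$. ∎

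### A.3 Proofs for Section 3.3

**Proof of Theorem 8.** Let $Z$ consist of $n$ draws with replacement from the records shared by $D$ and $D'$. Independently mark each position with probability $1/n$, and let $K$ be the number of marks. Overwriting the marked positions by the changed record, $x$ or $x'$, produces $D^*$ or $D'^*$.

Condition on $Z$, which is independent of $K$. Let $\nu$ be the law of $\mathcal M(Z)$, and let $G$ and $G'$ be the conditional CDFs of $\mathcal M(D^*)$ and $\mathcal M(D'^*)$. By group privacy, both $G$ and $G'$ assign every interval $I$ mass at least $\mathbb E[e^{-\varepsilon K}]\,\nu(I)$.

Pass from $D^*$ to $D'^*$ by changing one marked position at a time. Let $F_0,\dots,F_K$ be the CDFs of $\mathcal M$ on the successive datasets, each of which differs from $Z$ in at most $K$ entries. Quantile sensitivity and group privacy give
$$F_{j-1}(t)-F_j(t)\le F_j(t+1)-F_j(t)\le e^{\varepsilon K}\nu(t,t+1].$$
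Summing over $j$ and averaging over the marks yields $G(t)-G'(t)\le\mathbb E[Ke^{\varepsilon K}]\,\nu(t,t+1]$.

Let $J=\lceil\exp(2\varepsilon+e^\varepsilon-1)\rceil$ and fix $t$. Choose $i\in\{0,\dots,J-1\}$ to minimize $w=\nu(t+i,t+i+1]$. Then
$$
\begin{aligned}
G'(t+J)-G(t)&=[G'(t+J)-G'(t+i)]+[G(t+i)-G(t)]-[G(t+i)-G'(t+i)]\\
&\ge\big(J\,\mathbb Ee^{-\varepsilon K}-\mathbb E[Ke^{\varepsilon K}]\big)\,w.
\end{aligned}
$$
This is nonnegative, because $\mathbb Ee^{-\varepsilon K}\ge e^{-\varepsilon}$ and
$$\mathbb E[Ke^{\varepsilon K}]=e^\varepsilon\Big(1+\frac{e^\varepsilon-1}n\Big)^{n-1}\le\exp(\varepsilon+e^\varepsilon-1).$$
Averaging over $Z$ proves the bound.

For sharpness, let $\mathcal M$ add integer noise with $\mathbb P(\xi=j)\propto e^{-\varepsilon|j|}$ to a count. The quantiles are integers, so a bootstrap quantile sensitivity below 2 would imply $K+\xi\preceq1+\xi$. These variables have equal means, so they would have the same law. But their variances differ. ∎

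**Proof of Theorem 9.** Let $K\sim\mathrm{Poisson}(1)$ be independent of $\xi$. We first show that $S(\alpha,\xi)\le c<\infty$ implies
$$\xi+K\preceq\xi+c\qquad\text{and}\qquad\xi-c\preceq\xi-K.\tag{6}$$

For signs $\eta_1,\eta_2\in\{-1,1\}$, modify (4) to
$$g=\eta_1\big(N_1+\mathbf 1\{\eta_1\ne\eta_2\}N_2-s\big)_++\eta_2N_2.$$
Checking the three replacements again shows that $\Delta(g)\le1$. Use the same $D$ and $D'$ with $r=1$. For $\gamma\in(0,1)$, take $s=\lfloor n/2+\Phi^{-1}(\gamma)\sqrt n/2\rfloor$.

Under $D'$, the count $N_2$ converges in law to $K$. Given any fixed value of $N_2$, the central limit theorem shows that the first term of $g$ vanishes with probability tending to $\gamma$, while its remaining mass escapes to $\eta_1\infty$. The same holds under $D$, where $N_2=0$. The CDFs of $g(D^*)+\xi$ and $g(D'^*)+\xi$ therefore converge at every $t$ to
$$\gamma_0+\gamma\,\mathbb P(\xi\le t)\qquad\text{and}\qquad\gamma_0+\gamma\,\mathbb P(\xi+\eta_2K\le t),$$
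where $\gamma_0=(1-\gamma)\mathbf 1\{\eta_1=-1\}$. For each $u\in(0,1)\setminus\{\alpha\}$, we can choose $\eta_1$ and $\gamma$ so that $\gamma_0+\gamma u=\alpha$.

Suppose the first relation in (6) fails. Then $\mathbb P(\xi+K\le t+c)<u<\mathbb P(\xi\le t)$ for some $t$ and some $u\ne\alpha$. Take $\eta_2=1$. For large $n$, the $\alpha$-quantile is at most $t$ under $D$ and exceeds $t+c$ under $D'$, a contradiction. The second relation follows in the same way with $\eta_2=-1$.

*Part 1.* By (6), $\mathbb Ee^{\lambda\xi}\,\mathbb Ee^{\lambda K}\le e^{\lambda c}\,\mathbb Ee^{\lambda\xi}$, so $e^\lambda-1\le\lambda c$. For Gaussian noise, let $\lambda\to\infty$. For Laplace noise, let $\lambda\uparrow1/b$, and use Theorem 6 for the matching upper bound.

*Part 2.* We use the moment argument for queues of Kingman (1962). Put $X=|\xi|$, $W=K-c$, and $\eta=c-1$. For $t\ge0$, (6) gives
$$\mathbb P(X+W>t)\le\mathbb P(\xi+W>t)+\mathbb P(-\xi+W>t)\le\mathbb P(X>t).$$
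Thus $Y:=(X+W)_+\preceq X$. The differences $Y-X$ and $Y^2-X^2$ are integrable. Integrating the difference of the tails shows that both have nonpositive mean.

Let $R=(X+W)_-\in[0,c]$, so that $Y=X+W+R$ and $Y^2=(X+W)^2-R^2$. We have $\mathbb EW=-\eta$ and $\mathbb EW^2=1+\eta^2$. The first difference gives $\mathbb ER\le\eta$. The second then gives
$$1+\eta^2-2\eta\,\mathbb EX\le\mathbb ER^2\le c\eta=\eta+\eta^2.$$
Hence $\eta\ge1/(2\mathbb EX+1)$.

*Part 3.* Suppose $S(\alpha,\xi)<\infty$, and take an integer $c\ge1$ in (6). Write $p_k=\mathbb P(K=k)$. The first relation says that
$$\sum_{k>c}p_k\,\mathbb P(t-(k-c)<\xi\le t)\le\sum_{k<c}p_k\,\mathbb P(t<\xi\le t+c-k).$$
Keeping only $k=2c$ on the left gives $p_{2c}\,\mathbb P(t-c<\xi\le t)\le\mathbb P(t<\xi\le t+c)$. The second relation gives the same inequality with the two intervals exchanged. The condition therefore holds with $h=c$ and $C=1/p_{2c}$.

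Conversely, assume the condition, and let $\tilde\xi$ be uniform on the grid cell containing $\xi$. Its density changes by a factor of at most $C^{\lceil1/h\rceil}$ over a distance of at most 1. So $g+\tilde\xi$ is pure DP, with a parameter that does not depend on $n$ or $g$, and it has quantile sensitivity at most 1. Theorem 8 gives $S(\alpha,\tilde\xi)<\infty$. Since $|\xi-\tilde\xi|\le h$, we conclude that $S(\alpha,\xi)\le S(\alpha,\tilde\xi)+2h$. ∎

## Appendix B. Proofs for Section 4

**Proof of Proposition 10.** The vector $(Y_1,\dots,Y_B)$ has the same law as $\big(q_{U_j}(g(D^*)+\xi)\big)_{j\le B}$, where the $U_j$ are independent uniform variables. Fix the $U_j$. By Theorem 6, this vector is now a deterministic function of $D$ with sensitivity at most $\Gamma_b$ in the maximum norm.

The $d$ Lipschitz functions thus have joint $\ell_2$-sensitivity at most $\sqrt d\,\Gamma_b$ and $\ell_1$-sensitivity at most $d\Gamma_b$. Proposition 2 gives both guarantees conditionally on the $U_j$. Their law does not depend on $D$. Averaging over them preserves $\varepsilon$-DP by linearity, and it preserves $\mu$-GDP by Jensen's inequality for the convex function $G_\mu$. ∎

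**Proof of Theorem 12.** Let $Y=g(D^*)$. For $u\in(0,1)$, put $w=b\log\frac{\sqrt n}{u(1-u)}$. The function $x+ax(1-x)$ in (2) is increasing on $[0,1]$, so
$$\mathbb P\big(Y+\xi\le q_u(Y)+1+w\big)\ge u+\frac{2u(1-u)}{\pi\sqrt n}-\frac{u(1-u)}{2\sqrt n}>u.$$
Applying (2) to $-g$ similarly gives $\mathbb P(Y+\xi\ge q_u(Y)-1-w)>1-u$. Therefore
$$|q_u(Y+\xi)-q_u(Y)|\le1+w\le1+b\Big(\frac{\log n}2+\log4+|\operatorname{logit}u|\Big).$$

The order statistic in Algorithm 1 has the law of $q_U(Y+\xi)$, where $U\sim\mathrm{Beta}(j,j')$, $j=\lceil\alpha B\rceil$, and $j'=B+1-j$. Put $\Lambda=\operatorname{logit}U-\operatorname{logit}\alpha$. Combining the last display with (3),
$$|q_U(Y+\xi)-q_\alpha(Y)|\le2+b\Big(\frac{\log n}2+\log4+|\operatorname{logit}\alpha|+|\Lambda|\Big)+2\sqrt n\,|\Lambda|.$$

The variable $\operatorname{logit}U$ has mean $\psi(j)-\psi(j')$ and variance $\psi'(j)+\psi'(j')$, where $\psi$ is the digamma function. For $x\ge1$, we have $|\psi(x)-\log x|\le1/x$ and $\psi'(x)\le2/x$. Hence $\mathbb E\Lambda^2=O(1/B)$, with a constant depending only on $\alpha$. The triangle inequality in $L^2$, including the final Gaussian noise, completes the proof. ∎

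**Proof of Theorem 13.** Let $L=\log n/\log(1+\mu\log n)$. Then $L\ge1/\mu\ge1$, and $L\to\infty$ uniformly over $\mu\le1$.

*Upper bound.* Put $y=\sqrt{\mu\log n}$, so that $b=1/\log(1+y)$ and $\Gamma_b=by$. For $B\ge n$, Theorem 12 bounds the error by
$$\frac{by}\mu+O(1+b\log n).$$
If $y\ge1$, then $y/\mu\le\log n$ and $b\le2/\log(1+y^2)$, so the error is $O(L)$.

If $y\le1$, then $by\le1+y/2$. Also $b\log n=by\cdot y/\mu$, and $y/\mu\ge1$ for $n\ge3$. The error is therefore at most $(1+O(y))/\mu=O(L)$. It is at least $\sigma\ge1/\mu$, which proves the last claim of the theorem.

*Lower bound.* Let $r=\lceil1/\mu\rceil$, so that $r\le n$ and $r\mu\le2$. By Proposition 2, the outputs on datasets differing in $r$ entries are within total variation distance $2\Phi(1)-1<0.7$. If the two ideal percentiles differ by $\ell$, the mean absolute error on one of the datasets is at least $0.15\,\ell$. It thus suffices to find such a pair with $\ell\ge L/14$.

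Suppose that $r\ge(\log n)/10$. Then $\mu\log n\le20$, and so $L\le7r$. Let $g$ count ones, and compare the all-zero dataset with a dataset containing $r$ ones. The first percentile is 0. By Chebyshev's inequality, $\mathbb P(\mathrm{Bin}(n,r/n)\le r/2)\le4/r<\alpha$ for large $n$. The second percentile therefore exceeds $r/2\ge L/14$.

Suppose instead that $r<(\log n)/10$. Use (4) with $\alpha\le\gamma\le\alpha+n^{-1/2}$. Put $x=(\log n)/r>10$ and $k=\lfloor\log n/(6\log x)\rfloor$. Since $x\le\mu\log n$, we have $k\ge L/6-1\ge L/14$ for large $n$. Also $k\le\log n=rx$, so
$$\mathbb P(N_2\ge k)\ge\binom nk\Big(\frac rn\Big)^k\Big(1-\frac rn\Big)^n\ge\Big(\frac rk\Big)^k4^{-r}\ge x^{-k}4^{-r}\ge n^{-1/3}.$$
By Lemma 15, $F(0)\ge\alpha$, while for large $n$,
$$F'(k-1)\le\alpha+\frac{k+1}{\sqrt n}-\alpha n^{-1/3}<\alpha.$$
The two percentiles therefore differ by at least $k\ge L/14$. ∎
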